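\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\ALG}{\operatorname{ALG}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Wp}{\mathsf{W}_p}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Capacitated $k$-means with a Random Number of Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximating $k$-means with hard capacities within a constant factor in
polynomial time is a long-standing problem. We solve it for a random number
of centers. We give a deterministic polynomial-time algorithm that never
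violates a capacity and never opens more than $k$ centers. In every metric
space, for arbitrary non-uniform capacities and for every feasible $K$, it is
an $O(1)$-approximation for $99\%$ of the values $k\in\{K,\ldots,2K-1\}$. More
generally, its ratio is $\operatorname{poly}(1/\eps)$ for all but an $\eps$
fraction of these values. The same holds for every fixed integer power of the
distance.
\end{abstract}

\section{Introduction}\label{sec:intro}

An instance of capacitated clustering consists of a set $X$ of clients, a set
$F$ of candidate centers with positive integer capacities $u_i$, and a metric
$d$ on $X\cup F$. A set $S\subseteq F$ is \emph{feasible} if its total
capacity is at least $|X|$. Its cost is
\[
  \cost(S)=\min_{\sigma}\sum_{j\in X}d(j,\sigma(j))^p,
\]
where $\sigma\colon X\to S$ assigns at most $u_i$ clients to each center $i$.
The capacities are \emph{hard}: a candidate cannot be opened twice. The
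exponent $p$ is a fixed positive integer. Our main interest is $p=2$, the
capacitated $k$-means problem; $p=1$ gives capacitated $k$-median. Let
$k_{\min}$ be the smallest size of a feasible set. For $k\ge k_{\min}$, let
$\OPT^k$ be the smallest cost of a feasible set of at most $k$ centers.

The constant-factor algorithms in the literature exceed the capacities, open
more than $k$ centers, or take time exponential in $k$. The natural linear
program has an unbounded integrality gap even if $(2-\eps)k$ centers are
allowed; see \cite{li16}. The gap instances, however, are built for one value
of $k$.

Rozho\v{n} \cite{roz26} observed the same feature in the lower bounds for
$k$-means++. He showed that if the instance is fixed first and then
\[
  k\sim\operatorname{Unif}(\{K,\ldots,2K-1\}),
\]
then $k$-means++ has a constant ratio with constant probability. Without
capacities, other algorithms already achieve a constant ratio for every $k$.
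This leaves the question of whether a random budget can also help with a
problem for which constant ratios have been out of reach. We show that it can.

\begin{theorem}\label{thm:main}
For every fixed $p$ there are a constant $C$ and a deterministic
polynomial-time algorithm with the following properties. Given an instance and
$k\ge k_{\min}$, the algorithm returns a feasible set of at most $k$ centers;
call its cost $\ALG^k$. For every instance, every $K\ge k_{\min}$, and every
$\eps\in(0,1/2]$, there is a set
\[
  G\subseteq\{K,\ldots,2K-1\},\qquad |G|\ge(1-\eps)K,
\]
such that every $k\in G$ satisfies
\[
  \ALG^k\le\eps^{-C}\,\OPT^k .
\]
\end{theorem}

The algorithm is told neither $K$ nor $\eps$. It obeys the same capacities and
the same budget as the optimum. We assume nothing about the metric, the
capacities, or the rate at which $\OPT^k$ decreases.

The proof also gives a guarantee for every budget if a few extra centers are
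allowed.

\begin{theorem}\label{thm:bicriteria}
For every instance, every $k\ge k_{\min}$, and every $\eps\in(0,1/2]$, the
same algorithm satisfies $\ALG^{\lfloor(1+\eps)k\rfloor}\le\eps^{-C}\OPT^k$.
\end{theorem}

A bound of this second kind does not imply Theorem~\ref{thm:main}. It compares
$\ALG^k$ with the optimum for about $k/(1+\eps)$ centers, which can be
exponentially larger than $\OPT^k$ throughout the range.

\subsection{Related work}

\paragraph{Fixed-budget guarantees.}
For capacitated $k$-median, tree embeddings give an $O(\log k)$-approximation
in polynomial time; see \cite{abm19}. Constant ratios are known when the
running time may be exponential in $k$ \cite{abm19,xmx19,cl19}. In particular,
Cohen-Addad and Li \cite{cl19} obtain $3+\eps$ for $k$-median and $9+\eps$ for
$k$-means.

\paragraph{Extra centers and extra capacity.}
Li gave constant-factor approximations for capacitated $k$-median with
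$(1+\eps)k$ centers, first for uniform capacities \cite{li15} and then for
non-uniform capacities when a candidate may be opened twice \cite{li16}.
Demirci and Li \cite{dl16} instead exceed the capacities by a factor $1+\eps$.
Recently, Dai and Li \cite{dl26} obtained ratio $O(\eps^{-5})$ for $k$-median
with arbitrary hard capacities and $(1+\eps)k$ centers. Thus the case $p=1$ of
Theorem~\ref{thm:bicriteria} is known. Cheng, Mo, and Ding \cite{cmd26} obtain
constant ratios with $(1+\eps)k$ centers for capacitated $k$-median and
$k$-means in low dimension, with extensions to hard capacities and general
metrics. We are not aware of an earlier form of
Theorem~\ref{thm:bicriteria} that covers $k$-means, non-uniform hard
capacities, and general metrics together. Our main claim is
Theorem~\ref{thm:main}, which relaxes no constraint.

\paragraph{Random budgets.}
Budget-smoothed analysis was introduced by Rubinstein and Zhao \cite{rz22} for
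submodular maximization and brought to clustering in \cite{roz26}. From the
latter paper we take the model and the idea of grouping budgets by the order
of magnitude of their optimal cost.

\paragraph{Techniques.}
Closing one center at a time, with a loss inversely proportional to the number
of surplus centers, follows the analysis of reverse greedy for uncapacitated
$k$-median \cite{cky06}. Comparing two capacitated solutions through a
forest-shaped flow is an idea of P\'al, Tardos, and Wexler \cite{ptw01}. Our
matching subroutine adapts a cycle search of El Maalouly \cite{elm23}; see also
\cite{dew23}. Lemma~\ref{lem:virtual} is a discrete relative of Peyre's
comparison between Wasserstein and negative Sobolev distances \cite{pey18}.

\subsection{The method, in a nutshell}

Group the budgets into blocks on which the optimal cost has the same order of
magnitude. If we need $s$ extra centers to match the cost level of a block,
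then we lose at most $s$ of its budgets. There may be about $K$ blocks, so we
cannot afford $s=\eps K$, or even $s=1$, in each of them. Instead, we start
from the solution for the previous cost level and remove nearly all of its
\emph{surplus} over the optimal number of centers. The losses then telescope.

We remove the surplus one center at a time. Suppose first that moving clients
has a linear cost. We show that a simple kind of exchange suffices: close one
center, and make room for its clients by replacing other centers one for one.
With $s$ surplus centers, some such exchange costs an $O(1/s)$ fraction of the
current and optimal costs together. We find it by solving a matching problem.

Squared distances are not linear. Shifting many clients by a short distance
each can be much cheaper than moving one client far, and such a chain has
limited throughput. We therefore add virtual clients, which widen the chains
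enough for the linear estimate to be valid. Deleting them afterwards costs a
factor $\operatorname{poly}(1/\eps)$. Before adding them we must merge small
groups of clients. We charge the merges to the decrease in the number of
centers needed by the \emph{uncapacitated} optimum, which also telescopes over
the blocks.

\section{Preliminaries}\label{sec:preliminaries}

Distances are rational, and distinct points may be at distance zero. We assume
$X\ne\emptyset$ and, without loss of generality, $u_i\le|X|$. Put
$n=|X|+|F|$. All constants, including those in $O(\cdot)$, depend only on $p$.
We often use $(a+b)^p\le2^{p-1}(a^p+b^p)$ for $a,b\ge0$. An optimal assignment
to a given set of centers is a minimum-cost flow. Hence it is computable in
polynomial time, and fractional assignments are no cheaper. The \emph{load} of
a center is the number of clients assigned to it.

For nonempty $Z\subseteq X$, write
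$\phi(Z)=\sum_{j\in X}\min_{z\in Z}d(j,z)^p$ for the uncapacitated cost.
Replacing each center of a solution by the client closest to it at most
doubles each assignment distance. Therefore
\begin{equation}\label{eq:uncap}
  \min_{Z\subseteq X,\ |Z|\le N}\phi(Z)\le2^p\,\OPT^N
  \qquad(N\ge k_{\min}).
\end{equation}

We use the standard local-search guarantee for uncapacitated clustering, due
to \cite{agk04} for $p=1$ and to \cite{gt08} for general $p$.

\begin{lemma}\label{lem:uncap}
There is a constant $\alpha$ such that, for every $h\ge1$, one can compute in
deterministic polynomial time a set $Z_h\subseteq X$ with $|Z_h|\le h$ and
$\phi(Z_h)\le\alpha\min_{Z\subseteq X,\,|Z|\le h}\phi(Z)$.
\end{lemma}

Our starting solutions come from a standard extreme-point argument; compare
\cite{abgl15}.

\begin{lemma}\label{lem:start}
There is a constant $C_0\ge2^p$ such that, for every $N\ge k_{\min}$, one can
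compute in polynomial time a feasible set of at most $3N$ centers and cost at
most $C_0\OPT^N$.
\end{lemma}

\begin{proof}
Move each client to a closest point of $Z_N$, and let $n_z$ be the number of
clients moved to $z$. By \eqref{eq:uncap}, $\phi(Z_N)=O(\OPT^N)$. Minimize
$\sum_{z,i}x_{zi}\,d(z,i)^p$ over $x\ge0$ subject to
\[
  \sum_i x_{zi}=n_z\quad(z\in Z_N),\qquad
  \sum_z x_{zi}\le u_i\quad(i\in F),\qquad
  \sum_{z,i}\frac{x_{zi}}{u_i}\le N.
\]
An optimal solution with at most $N$ centers gives a feasible point of value
$O(\OPT^N)$. Take an optimal vertex. By the last constraint, at most $N$
capacity constraints are tight. Hence at most $|Z_N|+N+1\le3N$ variables are
positive. Open the centers that they use. Moving the clients back gives a
fractional assignment of cost $O(\OPT^N)$.
\end{proof}

For nonnegative measures $\xi,\nu$ of equal mass on a finite metric space, let
$\Wp(\xi,\nu)^p$ be the least cost of transporting $\xi$ to $\nu$, when a unit
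moved from $x$ to $y$ costs $d(x,y)^p$. The Wasserstein distance $\Wp$
satisfies the triangle inequality \cite[Chapter~6]{vil09}. By scaling a
transport plan and leaving a common mass $\eta$ in place, we also have
\begin{equation}\label{eq:wass}
  \Wp(a\xi+\eta,\ a\nu+\eta)\le a^{1/p}\,\Wp(\xi,\nu)\qquad(a\ge0).
\end{equation}

\section{Analysis}\label{sec:analysis}

\subsection{A cheap exchange exists}\label{sec:exchange}

In this subsection and the next, fix an instance, a feasible set $S$, and an
assignment $\sigma\colon X\to S$ that respects the capacities. Let $\ell_i$ be
the load of $i$, with $\ell_i=0$ outside $S$. Fix also a set $P\subseteq S$ of
\emph{permanent} centers, an arbitrary pseudometric $\rho$ on $F$, and charges
$g_v\ge0$ for $v\in S$.

An \emph{exchange} consists of
\begin{itemize}[itemsep=0pt]
  \item a center $t\in S\setminus P$;
  \item an injection $\pi\colon S\setminus\{t\}\to F$ that fixes $P$
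    pointwise, such that every $v$ satisfies
    $\pi(v)\in\{v\}\cup(F\setminus S)$ and $u_{\pi(v)}\ge\ell_v$;
  \item integers $0\le y_v\le u_{\pi(v)}-\ell_v$, for $v\in S\setminus\{t\}$,
    with $\sum_v y_v=\ell_t$.
\end{itemize}
Thus $t$ is closed, and $\pi(v)$ takes the load of $v$ together with $y_v$
units of the load of $t$. The resulting set $S'=\pi(S\setminus\{t\})$ is
feasible, contains $P$, and has size $|S|-1$. The \emph{price} of the exchange
is
\begin{equation}\label{eq:price}
  \Gamma=g_t+\sum_{v:\,\pi(v)\ne v}\bigl(g_v+\ell_v\,\rho(v,\pi(v))\bigr)
  +\sum_v y_v\,\rho(t,\pi(v)).
\end{equation}

We build a cheap exchange from the following fact about trees.

\begin{lemma}\label{lem:tree}
Let $\cT$ be a tree in which every edge joins an \emph{old} vertex to a
\emph{new} vertex, and every new vertex has degree two. Suppose that the edges
carry positive integers $x_{vi}$, and that nonnegative integers
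$\ell_v,r_v,u_i$ satisfy
\[
  \ell_v=r_v+\sum_i x_{vi}\quad(v\text{ old}),
  \qquad
  u_i\ge\sum_v x_{vi}\quad(i\text{ new}).
\]
Then there are an old vertex $t$, a matching $M$ in $\cT$ that avoids $t$, and
an integral routing of $\ell_t$ units from $t$ such that
\begin{enumerate}[label=(\roman*),itemsep=0pt]
  \item every $vi\in M$ satisfies $\ell_v\le u_i$ and $\ell_v\le2x_{vi}$;
  \item every edge $vi$ is traversed by at most $x_{vi}$ units;
  \item at most $r_v$ units end at each old vertex $v$, at most $u_i-\ell_v$
    end at $i$ for each $vi\in M$, and none end elsewhere.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the number of edges. If there are none, then $\cT$ is a
single old vertex $t$ with $\ell_t=r_t$, and all units stay there.

Otherwise, let $bi_0$ be an edge, with $b$ old, whose value $a=x_{bi_0}$ is
smallest. Deleting it leaves a tree $\cT'$ containing $i_0$ and a tree $\cT''$
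containing $b$. We first show that $\cT'$ has room for $a$ units.

Root $\cT'$ at $i_0$. Every new vertex of $\cT'$ has exactly one child, so the
parent map $v\mapsto i(v)$ is a bijection from the old to the new vertices of
$\cT'$. Call $v$ \emph{heavy} if $\ell_v\le2x_{v,i(v)}$.

Suppose that all old vertices of $\cT'$ are heavy, and let $U$ be the set of
all of them. The edges of $\cT$ at $i(U)$ are the edges at $U$ together with
$bi_0$. Hence
\[
  \sum_{v\in U}\bigl(r_v+u_{i(v)}-\ell_v\bigr)\ge a.
\]
Otherwise, let $w$ be a deepest old vertex that is not heavy, and let $U$ be
the set of old vertices strictly below $w$. They are all heavy. The edges at
$i(U)$ are the edges at $U$ together with the edges from $w$ to its children.
Hence
\[
  r_w+\sum_{v\in U}\bigl(r_v+u_{i(v)}-\ell_v\bigr)
  \ge\ell_w-x_{w,i(w)}>x_{w,i(w)}\ge a.
\]
In both cases, match $v$ to $i(v)$ for each $v\in U$ with
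$u_{i(v)}\ge\ell_v$. This matching satisfies (i). Dropping the negative terms
$u_{i(v)}-\ell_v$ from the sums shows that $a$ units may end in $\cT'$ under
rule (iii).

Now apply the induction hypothesis to $\cT''$ with $r_b$ replaced by $r_b+a$,
and take the union of the two matchings. At most $a$ units too many end at
$b$. Send them through $bi_0$ to the available places in $\cT'$. Each edge used
in this last step carries at most $a$ units, so (ii) holds by the choice of
$a$.
\end{proof}

\begin{lemma}\label{lem:exchange}
Let $O\supseteq P$ be feasible with $s=|S|-|O|\ge1$, and let
$\sigma^\star\colon X\to O$ respect the capacities. Put
\[
  H=\sum_{v\in S}g_v+\sum_{j\in X}\rho(\sigma(j),\sigma^\star(j)).
\]
Then there is an exchange of price at most $6H/s$.
\end{lemma}

\begin{proof}
Call the centers in $S\setminus O$ \emph{old} and those in $O\setminus S$
\emph{new}. There are $s$ more old centers than new ones, and no old center is
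permanent.

\emph{A forest.}
Draw an arc from $\sigma(j)$ to $\sigma^\star(j)$ for every client $j$.
Decompose the arcs into cycles and paths, where the paths lead from centers
whose load decreases to centers whose load increases. For old $v$ and
$i\in O$, let $x_{vi}$ be the number of paths from $v$ to $i$. Then
\begin{equation}\label{eq:marginals}
  \sum_i x_{vi}=\ell_v,\qquad \sum_v x_{vi}\le u_i-\ell_i .
\end{equation}
Give each old center the weight $\beta_v=g_v+\sum_i x_{vi}\,\rho(v,i)$. By the
triangle inequality, the total weight is at most $H$.

Consider the bipartite graph of pairs with $x_{vi}>0$, where $v$ is old and $i$
is new. If it has a cycle, alternately increase and decrease $x$ along it, in a
direction that does not increase the total weight, until an edge disappears.
This preserves integrality and \eqref{eq:marginals}. So we may assume that the
graph is a forest.

While some new vertex has at most one neighbor, delete it together with that
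neighbor, if there is one. The old vertices still outnumber the new ones by at
least $s$. Each remaining old vertex keeps all its edges, and each remaining
new vertex has degree at least two.

\emph{A light tree.}
Root every component at an old vertex. Then every new vertex has a parent and
at least one child. Define a tree $\cT_v$ for every old vertex $v$, from the
bottom up. The \emph{preferred} child of a new vertex is a child $v'$ for which
the total weight $\beta(\cT_{v'})$ of the old vertices of $\cT_{v'}$ is
smallest. The tree $\cT_v$ consists of $v$, all its children, and the trees of
their preferred children.

There is one preferred vertex for each new vertex, so at least $s$ old vertices
are not preferred. Their trees are disjoint. Hence one of them, say $v$,
satisfies $\beta(\cT_v)\le H/s$. If $v$ is a root, put $\cT=\cT_v$. Otherwise,
let $i$ be its parent, let $v'$ be the preferred child of $i$, and obtain $\cT$
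by joining $\cT_v$ and $\cT_{v'}$ through $i$. In both cases
$\beta(\cT)\le2H/s$, every new vertex has degree two in $\cT$, and $\cT$
contains all forest edges at its old vertices.

\emph{The exchange.}
Apply Lemma~\ref{lem:tree} to $\cT$ with $r_v=\sum_{i\in S\cap O}x_{vi}$. Put
$\pi(v)=i$ for $vi\in M$, and $\pi(v)=v$ for every other
$v\in S\setminus\{t\}$. Forward the units that end at an old vertex $v$ to
$S\cap O$, sending at most $x_{vi}$ of them to $i$. Let $y_v$ be the number of
units that finally end at $\pi(v)$. By (i), (iii), and \eqref{eq:marginals},
this is an exchange.

Let $Q=\sum_v\sum_{i\in O}x_{vi}\,\rho(v,i)$, where $v$ ranges over the old
vertices of $\cT$. By (i), the terms $\ell_v\rho(v,\pi(v))$ in
\eqref{eq:price} sum to at most $2Q$. By (ii) and the triangle inequality, the
terms $y_v\rho(t,\pi(v))$ sum to at most $Q$. Only old vertices of $\cT$ pay
their charge $g_v$. Thus $\Gamma\le3\beta(\cT)\le6H/s$.
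\end{proof}

\subsection{Finding an exchange}\label{sec:finding}

\begin{lemma}\label{lem:find}
If an exchange exists, then an exchange whose price is at most four times the
minimum can be found in deterministic polynomial time.
\end{lemma}

\begin{proof}
Try every $t\in S\setminus P$. Build a bipartite multigraph with $b=|F|-1$
vertices on each side. The left side consists of $S\setminus\{t\}$ and
$|F|-|S|$ dummy vertices, and the right side is $F\setminus\{t\}$. For each
$v\in S\setminus\{t\}$ and each allowed value $(i,y)$ of $(\pi(v),y_v)$, add an
edge $vi$ of \emph{weight} $y$. Its price is the contribution of $v$ to
\eqref{eq:price}. Join the dummies to all right vertices by edges of weight and
price zero.

An exchange that closes $t$ gives a perfect matching of weight $\ell_t$ and
price $\Gamma-g_t$. Conversely, a perfect matching of weight at least $\ell_t$
gives an exchange after we decrease some $y_v$, which does not raise the price.
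Let $M^\star$ be a cheapest perfect matching of weight at least $\ell_t$. It
suffices to approximate its price within a factor of four. Note that
$\pi(v)=v$, $y_v=0$ gives a perfect matching of price zero.

Guess the largest edge price $\gamma$ in $M^\star$, and delete all more
expensive edges. If $\gamma>0$, replace each price $a$ by
$\lceil ba/\gamma\rceil$; if $\gamma=0$, all remaining prices are zero. Write
$c$ for these integer prices and $w$ for the weights. Up to scaling, the
rounding does not lower any price and at most doubles the price of $M^\star$.
Guess $Q=c(M^\star)\le b^2$. It remains to find a perfect matching $M$ with
$w(M)\ge\ell_t$ and $c(M)\le2Q$.

Start with the matching of price zero. Suppose that the current matching has
$c(M)\le Q$ and $w(M)<\ell_t$. Put
\[
  \theta=\frac{\ell_t-w(M)}{Q+1-c(M)}>0,\qquad f=w-\theta c.
\]
Then $f(M)=\ell_t-\theta(Q+1)<f(M^\star)$. So some cycle of
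$M\triangle M^\star$ has two properties: switching along it increases $f$, and
its edges outside $M$ have total $c$-price at most $Q$.

We can find an alternating cycle with these properties. Orient the edges of $M$
from right to left and all other edges from left to right. Give an arc the gain
$f$ if it is outside $M$, and $-f$ otherwise. Consider closed walks of at most
$2b$ arcs whose arcs outside $M$ have total $c$-price at most $Q$. Dynamic
programming over the endpoints, the length, and this price finds such a walk of
maximum gain. The gain is positive. Split the walk into simple cycles and take
one of positive gain.

Switch along this cycle to obtain $M'$. Then $c(M')\le2Q$. If
$w(M')\ge\ell_t$, we are done. Otherwise, $f(M')>f(M)$ gives
\[
  0<\ell_t-w(M')<\theta\,(Q+1-c(M')).
\]
Hence $c(M')\le Q$, and $M'$ has a strictly smaller value of $\theta$. The pair
$(w(M),c(M))$ therefore never repeats, and there are at most $\ell_t(Q+1)$
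iterations. This bound also holds for wrong guesses, which we abandon if no
cycle is found. We return the cheapest exchange obtained.
\end{proof}

\subsection{Closing a center in a thick instance}\label{sec:closing}

We now return to the cost $d^p$. Consider an instance in which every client
$j$ is located at a point $z_j$ of a given set $Z$ of \emph{hubs}, with
$n_z\ge1$ clients at hub $z$. Call the instance \emph{$\lambda$-thick} if
\[
  n_z\,d(z,z')^p>\lambda\qquad\text{for all distinct }z,z'\in Z.
\]

\begin{lemma}\label{lem:close}
Let $A=120\cdot4^{p-1}$. There is a polynomial-time procedure \textsc{Close}
that takes an instance with hubs, a feasible set $S$, and a set
$P\subseteq S$, and has the following property. Let $O\supseteq P$ be any
feasible set with $|O|<|S|$, and put
\[
  \Delta=A\,\frac{\cost(S)+\cost(O)}{|S|-|O|}.
\]
Then \textsc{Close} returns a feasible set $S'\supseteq P$ of size $|S|-1$. If
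the instance is $\Delta$-thick, then $\cost(S')\le\cost(S)+\Delta$.
\end{lemma}

\begin{proof}
Let $\sigma$ be an optimal assignment to $S$. Put $c_j=d(j,\sigma(j))^p$, and
let $w_z$ be the average of $c_j$ over the clients at $z$. Thus
$\sum_jc_j=\sum_jw_{z_j}=\cost(S)$.

Form the complete bipartite graph between disjoint copies of $Z$ and $F$, and
give the edge $zi$ length $d(z,i)^p+w_z$. Let $\rho$ be its shortest-path
distance, and put $g_v=\sum_{j:\,\sigma(j)=v}(c_j+w_{z_j})$. The procedure
returns the set $S'$ of the exchange found by Lemma~\ref{lem:find}.

If $\sigma^\star$ is an optimal assignment to $O$, then the path through $z_j$
gives
\[
  \rho(\sigma(j),\sigma^\star(j))\le c_j+d(j,\sigma^\star(j))^p+2w_{z_j}.
\]
So $H\le5\cost(S)+\cost(O)$ in Lemma~\ref{lem:exchange}. An exchange therefore
exists, and the one we find has price
\begin{equation}\label{eq:gamma}
  \Gamma\le\frac{24H}{|S|-|O|}\le\frac{\Delta}{4^{p-1}} .
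\end{equation}

\emph{Paths.}
Assume now that the instance is $\Delta$-thick. Let
$J=\{j:\sigma(j)\notin S'\}$. The exchange gives each $j\in J$ a destination
$i_j\in S'$: the clients of a replaced center $v$ go to $\pi(v)$, and those of
$t$ are distributed according to $y$. We have
$\rho(z_j,i_j)\le c_j+w_{z_j}+\rho(\sigma(j),i_j)$, and the right sides sum to
$\Gamma$ over $j\in J$.

For each $j\in J$, fix a simple shortest path from $z_j$ to $i_j$. It consists
of \emph{hops} $z\to i\to z'$ between distinct hubs, followed by one edge from
its last hub $z_j'$ to $i_j$. A hop has length at least
$w_z+2^{1-p}d(z,z')^p$. Counting the hops of all paths with multiplicity, we
get
\begin{equation}\label{eq:hops}
  \sum_{\text{hops }z\to z'}\bigl(w_z+d(z,z')^p\bigr)
  +\sum_{j\in J}d(z_j',i_j)^p\le2^{p-1}\Gamma\le\Delta .
\end{equation}
Let $h_z$ be the number of hops that leave $z$. By thickness, $n_z$ such hops
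would contribute more than $\Delta$ to the left side. Hence $h_z<n_z$.

\emph{Reassignment.}
For each $j\notin J$, create a \emph{seat} at $\sigma(j)$ and attach it to the
hub $z_j$. For each $j\in J$, create a seat at $i_j$ and attach it to $z_j'$.
All seats are at centers of $S'$, and no center has more seats than its
capacity.

At each hub $z$, choose the $h_z$ clients with the smallest $c_j$ and call them
\emph{travelers}. Their values $c_j$ sum to at most $h_zw_z$. Send one traveler
along each hop leaving $z$, so that each traveler makes exactly one hop.

Suppose that $h_z'$ hops enter $z$, that $a_z$ paths start at $z$, and that
$b_z$ paths have $z$ as their last hub. Then $z$ now holds $n_z-h_z+h_z'$
clients, and $n_z-a_z+b_z$ seats are attached to it. These numbers are equal
because $a_z+h_z'=h_z+b_z$.

A client that is neither in $J$ nor a traveler keeps its own seat. At each hub,
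match the remaining clients to the remaining seats arbitrarily. The remaining
seats are those created for clients in $J$ and those of travelers outside $J$.
A client $j$ that is now at $z$ and takes a seat at $i$ pays at most
$2^{p-1}(d(z_j,z)^p+d(z,i)^p)$. So the rematched clients pay at most
\[
  2^{p-1}\Bigl(\sum_{\text{hops }z\to z'}d(z,z')^p
  +\sum_{\text{travelers }j}c_j+\sum_{j\in J}d(z_j',i_j)^p\Bigr)
  \le4^{p-1}\Gamma\le\Delta,
\]
by \eqref{eq:hops} and \eqref{eq:gamma}. All other clients pay what they paid
before.
\end{proof}

\subsection{Making an instance thick}\label{sec:thick}

We modify the input instance in two stages, using parameters
$h\in\{1,\ldots,|X|\}$, $\lambda\ge0$, and an integer $\Lambda\ge2$.

\paragraph{Merging.}
Move each client to a closest point of the set $Z_h$ from
Lemma~\ref{lem:uncap}. Let $n_z^0$ be the number of clients moved to $z$, and
discard the points with $n_z^0=0$. Scan the other points in non-increasing
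order of $n_z^0$. If some previously kept point $z'$ satisfies
$n_z^0\,d(z,z')^p\le\lambda$, then \emph{merge} $z$ into the first such $z'$ by
moving its clients there. Otherwise keep $z$.

The kept points are the hubs; let $n_z\ge n_z^0$ be their final numbers of
clients. The merged instance is $\lambda$-thick. Indeed, if $z'$ was kept
before $z$, then $n_{z'}^0d(z,z')^p\ge n_z^0d(z,z')^p>\lambda$.

No client takes part in two merges. So after any $q$ of the merges, the $p$th
powers of the distances from the clients to their original positions sum to at
most
\begin{equation}\label{eq:movement}
  2^{p-1}\bigl(\phi(Z_h)+q\lambda\bigr).
\end{equation}
Write $\cost_1(S)$ for the cost of $S$ in the merged instance.

\paragraph{Virtual clients.}
At each hub $z$, add $(\Lambda-1)n_z$ further clients and one new center of
capacity $(\Lambda-1)n_z$. Let $P$ be the set of new centers. We denote the
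resulting instance by $I(h,\lambda,\Lambda)$. It is $\Lambda\lambda$-thick. For
$S\subseteq F$, the set $S\cup P$ is feasible in it exactly when $S$ is
feasible in the input. Write $\cost_\Lambda(S)$ for the cost of $S\cup P$ in
this instance.

\begin{lemma}\label{lem:virtual}
Every feasible $S\subseteq F$ satisfies
\[
  \cost_\Lambda(S)\le\cost_1(S)\le p^p\Lambda^{p-1}\cost_\Lambda(S).
\]
\end{lemma}

\begin{proof}
For the first inequality, assign the virtual clients to the new centers at
their own hubs.

For the second, take an optimal assignment in $I(h,\lambda,\Lambda)$ in which
as many clients as possible use the new center at their own hub. Then all
centers of $P$ are full. Otherwise some client at the hub of a non-full center
is served elsewhere, and we could reassign it there at cost zero.

Let $\xi$ put mass $n_z$ on each hub $z$, and let $\nu$ be the measure given by
the loads of $S$. Both have mass $|X|$. The assignment transports $\Lambda\xi$
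to $(\Lambda-1)\xi+\nu$. Put $a=1-1/\Lambda$ and $\xi'=a\xi+(1-a)\nu$. By
\eqref{eq:wass},
\[
  \Wp(\xi,\nu)\le\Wp(\xi,\xi')+\Wp(\xi',\nu)
  \le\left(\frac{\cost_\Lambda(S)}{\Lambda}\right)^{1/p}+a^{1/p}\,\Wp(\xi,\nu).
\]
Since $1-a^{1/p}\ge1/(p\Lambda)$, it follows that
$\Wp(\xi,\nu)^p\le p^p\Lambda^{p-1}\cost_\Lambda(S)$. Finally, $\nu$ respects
the capacities of $S$, so $\cost_1(S)\le\Wp(\xi,\nu)^p$.
\end{proof}

\subsection{Shrinking the surplus}\label{sec:surplus}

We can now state the algorithm. It maintains a pool of feasible subsets of $F$.
Let $C_1$ be a sufficiently large constant.
\begin{enumerate}[itemsep=2pt]
  \item Put $F$ into the pool, together with the sets from
    Lemma~\ref{lem:start} for $N=k_{\min},\ldots,|F|$.
  \item For $m=|F|,|F|-1,\ldots,k_{\min}+1$, let $S$ be a cheapest set of size
    $m$ in the pool, if there is one. For every $h$, every $\lambda$, and every
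    $2\le\Lambda\le n^{C_1}$, start from $S\cup P$ in $I(h,\lambda,\Lambda)$.
    Apply \textsc{Close} repeatedly, with $P$ permanent, until $k_{\min}$
    centers of $F$ remain. Add every set obtained, with $P$ removed, to the
    pool.
  \item For the budget $k$, return a cheapest set of size at most $k$ in the
    pool.
\end{enumerate}
Sets in the pool are always compared by their cost in the input instance. The
merging depends on $\lambda$ only through comparisons with the numbers
$n_z^0d(z,z')^p$, so it suffices to try these numbers and zero. The running
time is therefore polynomial. Processing size $m$ produces only smaller sets.
Hence the set processed for size $m$ is a cheapest set of that size in the
final pool.

For a cost level $W>0$, define
\begin{align*}
  \kappa(W)&=\min\{k:\OPT^k\le W\},\\
  m(W)&=\min\{k:\ALG^k\le W\},\\
  \mu(W)&=\min\{|Z|:\emptyset\ne Z\subseteq X,\ \phi(Z)\le W\}.
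\end{align*}
These are the numbers of centers that the optimum, the algorithm, and the
uncapacitated optimum need in order to reach cost $W$. All three are
non-increasing in $W$, and $m(W)\ge\kappa(W)$.

\begin{lemma}\label{lem:surplus}
There is a constant $C_2$ with the following property. Let
$\delta\in(0,1/2]$ and $T=\delta^{-C_2}$. Then, for every $W>0$ with
$m(W)<\infty$,
\[
  m(TW)-\kappa(W)\le\delta\bigl(m(W)-\kappa(W)+\mu(W)-\mu(TW)\bigr).
\]
\end{lemma}

\begin{proof}
Put $k=\kappa(W)$, $s_0=m(W)-k$, and $D=s_0+\mu(W)-\mu(TW)$. Then
$0\le s_0\le D\le n$. We may assume that $s_0\ge1$, since otherwise the left
side is at most zero. We may also assume that $\delta\ge1/(2n)$. Indeed, the
claim for $\delta=1/(2n)$ makes the integer on the left at most zero, and this
implies the claim for all smaller $\delta$.

\emph{Choosing the instance.}
Take $h=\mu(W)$ and $\lambda=W/D$. Then $\phi(Z_h)\le\alpha W$. Put
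$B_1=2^{p-1}(\alpha+1)$, and let $C_2$ be large enough that $T\ge B_1$. Suppose
that at least $D$ merges occur. By \eqref{eq:movement}, the points left after
the first $D$ merges have uncapacitated cost at most $B_1W\le TW$. But there
are at most $h-D<\mu(TW)$ of them, a contradiction.

So fewer than $D$ merges occur, and \eqref{eq:movement} is at most $B_1W$.
Every feasible $R\subseteq F$ therefore satisfies
\begin{equation}\label{eq:transfer}
  \cost_1(R)\le2^{p-1}\bigl(\cost(R)+B_1W\bigr),\qquad
  \cost(R)\le2^{p-1}\bigl(\cost_1(R)+B_1W\bigr).
\end{equation}
Put
\[
  B_2=2^{p-1}(1+B_1),\qquad
  U=2B_2\,(e/\delta)^A,\qquad
  \Lambda=\lceil AU/\delta\rceil .
\]
Since $\delta\ge1/(2n)$ and $n\ge2$, we have $\Lambda\le n^{C_1}$ for a
suitable constant $C_1$.

\emph{Following the run.}
The algorithm processes a set $S$ of size $m(W)=k+s_0$ and cost at most $W$.
Let $O\subseteq F$ be a feasible set of size $k$ and cost at most $W$. By
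\eqref{eq:transfer} and Lemma~\ref{lem:virtual}, both $\cost_\Lambda(S)$ and
$\cost_\Lambda(O)$ are at most $B_2W$.

Consider the run from $S$ in $I(h,\lambda,\Lambda)$. Let $R_s\subseteq F$ be
its set of size $k+s$, and put $\Phi_s=\cost_\Lambda(R_s)+B_2W$. Thus
$\Phi_{s_0}\le2B_2W$. We claim that
\begin{equation}\label{eq:growth}
  \Phi_{s-1}\le\Bigl(1+\frac As\Bigr)\Phi_s
  \qquad\text{for all integers }s\text{ with }\delta D<s\le s_0 .
\end{equation}
Note that $\sum_{\delta D<s\le D}1/s\le1+\ln(1/\delta)$. So the product of all
the factors in \eqref{eq:growth} is at most $(e/\delta)^A$.

We prove \eqref{eq:growth} by downward induction on $s$. The preceding steps
give $\Phi_s\le UW$. Apply Lemma~\ref{lem:close} to $R_s\cup P$ and $O\cup P$.
Its parameter satisfies
\[
  \Delta\le\frac{A\Phi_s}{s}\le\frac{AUW}{\delta D}\le\Lambda\lambda .
\]
The instance is $\Lambda\lambda$-thick, so the cost increases by at most
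$A\Phi_s/s$. This proves the claim.

For $s=\min\{s_0,\lfloor\delta D\rfloor\}$ we now have
$\cost_\Lambda(R_s)\le UW$. Lemma~\ref{lem:virtual} and \eqref{eq:transfer}
give
\[
  \cost(R_s)\le2^{p-1}\bigl(p^p\Lambda^{p-1}U+B_1\bigr)W\le TW
\]
for a sufficiently large constant $C_2$, because $U$ and $\Lambda$ are
polynomially bounded in $1/\delta$. The set $R_s$ is in the pool. Hence
$m(TW)\le k+\delta D$.
\end{proof}

\subsection{Proof of the main theorems}\label{sec:main-proof}

Both proofs use the same cost levels. Fix $N\ge k_{\min}$ and
$\delta\in(0,1/2]$, and put $T=\delta^{-C_2}$. If $\OPT^N>0$, let
$W_0=C_0\OPT^N$. If $\OPT^N=0$, choose $W_0>0$ so small that every feasible set
of cost at most $TW_0$ has cost zero. In both cases, for feasible $S$,
\begin{equation}\label{eq:base}
  \cost(S)\le TW_0\quad\Longrightarrow\quad\cost(S)\le TC_0\OPT^N .
\end{equation}
For $r\ge0$, put $W_r=T^rW_0$, and write $\kappa_r,m_r,\mu_r$ for the values of
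$\kappa,m,\mu$ at $W_r$. By \eqref{eq:uncap} and Lemma~\ref{lem:start}, or by
using the set $F$ if $N>|F|$, we have
\begin{equation}\label{eq:initial}
  \kappa_0\le N,\qquad \mu_0\le N,\qquad m_0\le3N .
\end{equation}
Let $e_r=\max\{0,\,m_{r+1}-\kappa_r\}$. Lemma~\ref{lem:surplus} gives
\begin{equation}\label{eq:recurrence}
  e_r\le\delta\,(m_r-\kappa_r+\mu_r-\mu_{r+1}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $N=2K-1$ and $\delta=\eps/16$. For $r\ge1$ we have
$m_r-\kappa_r\le e_{r-1}+\kappa_{r-1}-\kappa_r$. Let $E$ be any partial sum
$e_0+\dots+e_L$. Summing \eqref{eq:recurrence}, the terms $\kappa_r$ and
$\mu_r$ telescope, and \eqref{eq:initial} yields
\[
  E\le\delta\,(m_0+E+\mu_0)\le\delta\,(4N+E).
\]
Hence $\sum_{r\ge0}e_r\le8\delta N\le\eps K$.

Call a budget $k$ \emph{bad} if $\kappa_r\le k<m_{r+1}$ for some $r\ge0$. There
are at most $\sum_re_r\le\eps K$ bad budgets. Let $G$ consist of the other
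budgets in $\{K,\ldots,2K-1\}$.

Fix $k\in G$, and let $r\ge0$ be the smallest index with $\OPT^k\le W_r$. Then
$k\ge\kappa_r$. Since $k$ is not bad, $k\ge m_{r+1}$, and so
$\ALG^k\le W_{r+1}$. If $r\ge1$, then $\OPT^k>W_{r-1}$, which gives
$\ALG^k\le T^2\OPT^k$. If $r=0$, then \eqref{eq:base} gives
$\ALG^k\le TC_0\OPT^N\le TC_0\OPT^k$. Both factors are at most $\eps^{-C}$ for
a sufficiently large constant $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bicriteria}]
Take $N=k$ and $\delta=\eps/4$. By \eqref{eq:initial} and
\eqref{eq:recurrence},
\[
  m_1\le\kappa_0+\delta\,(m_0+\mu_0)\le(1+\eps)k .
\]
Thus $\ALG^{\lfloor(1+\eps)k\rfloor}\le TW_0$. By \eqref{eq:base}, this cost is
at most $TC_0\OPT^k\le\eps^{-C}\OPT^k$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

\paragraph{A constant loss is necessary.}
A random budget does not permit an approximation scheme, by the reduction of
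Guha and Khuller \cite{gk99}. Take a set system that has a cover of size $K$.
Let the elements be clients and the sets be candidates of capacity $|X|$. A set
is at distance $1$ from its elements and $3$ from the other elements; all
remaining distances are $2$. Ratio $1+(3^p-1)\delta$ at even one budget in
$\{K,\ldots,2K-1\}$ gives fewer than $2K$ sets that cover all but a $\delta$
fraction of the elements. Repeating this gives a cover of size at most
$2K(1+\ln|X|/\ln(1/\delta))$. For $\delta<e^{-2}$, this contradicts the
$(1-o(1))\ln|X|$ hardness of set cover \cite{ds14} unless
$\mathrm{P}=\mathrm{NP}$.

\paragraph{Guarantee in expectation.}
For a uniformly random budget, Theorem~\ref{thm:main} gives a polynomial tail
bound on the ratio. Reading $0/0$ as $1$, it implies
\[
  \E\left[\left(\frac{\ALG^k}{\OPT^k}\right)^{1/(2C)}\right]=O(1).
\]
Our exponent $C$ is far too large to bound the expected ratio itself. We have
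not tried to optimize it or the running time.

\paragraph{The remaining budgets.}
We do not obtain a constant ratio for every $k$. Each halving of the surplus in
\eqref{eq:growth} may multiply the cost by a constant, so a different argument
would be needed to remove the exceptional budgets.

\end{document}
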